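# Loss Efficient Tuning of Nonconcave Penalized Least Squares in Gaussian Regression With an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

We study the choice of the regularization parameter in regression with $n$ observations, $d$ predictors, and Gaussian errors of known variance $\sigma^2$. We propose an information criterion whose degrees of freedom come from a randomized recursion. For global minimizers under the SCAD, MCP, and $L_0$ penalties, with a regularization parameter of at most polynomial size, the selected estimator attains the smallest realized loss on the whole path, up to a factor arbitrarily close to one and a remainder $O_P\{\sigma^2\log^4(nd)/n\}$. It is therefore asymptotically loss efficient whenever the smallest loss dominates this remainder. The design and the mean are arbitrary, $d$ may exceed $n$, and the estimator may be discontinuous in the data. The same criterion identifies a true model of bounded size under oracle and identifiability conditions. For any algorithm run on a grid of polynomial size, it is efficient when the best fit is not too dense relative to its loss.

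KEY WORDS: Best subset selection; Degrees of freedom; Generalized information criterion; Oracle inequality; Sample amplification; Smoothly clipped absolute deviation.

## 1. INTRODUCTION

The smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001) and the minimax concave penalty (MCP) of Zhang (2010) produce sparse fits with little shrinkage of large coefficients. Each yields a path of estimators, from which one must be chosen. A selector is consistent if it finds the true model. It is loss efficient if its loss is asymptotically equivalent to the smallest loss on the path.

Zhang, Li, and Tsai (2010) studied both aims through a generalized information criterion (GIC) that charges $\kappa_n$ for each nonzero coefficient. They obtained consistency for suitably diverging $\kappa_n$ and efficiency for $\kappa_n\to2$. Fan and Tang (2013) extended the first result to high dimensions, and Flynn, Hurvich, and Simonoff (2013) extended the second to other criteria. These efficiency theorems reduce the problem to the least squares theory of Li (1987). They require $d/n\to0$, a well-conditioned design, a summability condition over the submodels, and a negligible difference between each penalized fit and its least squares refit. They leave open whether efficient tuning is possible when shrinkage and model search contribute materially to the loss.

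The main obstacle is discontinuity. With correlated predictors the objective is generally not convex, and its minimizer jumps as the response varies. Oracle inequalities based on Stein's formula, such as those of Bellec and Zhang (2021), require Lipschitz estimators. Jumps contribute further degrees of freedom (Tibshirani 2015; Mikkelsen and Hansen 2018). Perturbation methods (Breiman 1992; Ye 1998; Tian 2020; Oliveira, Lei, and Tibshirani 2024) tolerate jumps, but they evaluate the estimator on noisier data. Baraud, Giraud, and Huet (2014) select among arbitrary estimators on the original data. Their bound has a leading constant above one and includes a complexity penalty for the competing fit, so it does not yield efficiency.

In this paper, we construct a randomized selector $\hat\lambda$ for Gaussian errors of known variance. For global minimizers under the SCAD, MCP, and $L_0$ penalties, polynomially bounded $\lambda_{\max}$, and each fixed $\delta>0$, its average squared loss satisfies
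$$
L(\hat\lambda)\le(1+\delta)\inf_{0\le\lambda\le\lambda_{\max}}L(\lambda)+O_P\{\sigma^2\log^4(nd)/n\},
$$
uniformly over all designs and means. Both sides refer to the ordinary estimators computed from the observed response. To our knowledge, this is the first efficiency theorem for these estimators that places no condition on the design or the mean beyond a lower bound on the oracle loss.

The construction builds on sample amplification, introduced by Axelrod, Garg, Sharan, and Valiant (2020). Axelrod, Garg, Han, Sharan, and Valiant (2024) showed that an accurate pilot estimate permits more amplification. Feldman, Kale, Majid, and Talwar (2026) combine amplification with online updates to estimate data-dependent probabilities, and our recursion is of the same kind. Three further steps lead to our result:

1. A truncated potential makes the error of the recursion depend on the oracle loss and the pilot error, in place of the dimension.
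2. A change of variables shows that a small loss anywhere on a path of global minimizers forces the pilot error to be small.
3. A volume argument shows that the path has only polynomially many distinguishable fits.

Section 2 defines the criterion. Sections 3 and 4 treat consistency and efficiency. Section 5 gives two examples, Section 6 discusses limitations, and the Appendixes contain the proofs.

## 2. NONCONCAVE PENALIZED LEAST SQUARES

### 2.1 Estimators and Penalty Conditions

Let $y=\mu+\epsilon$, where $\epsilon\sim N(0,\sigma^2I_n)$ and $n\ge2$. The design $X$ is a nonrandom $n\times d$ matrix of rank $q\ge1$, and $H$ is the projection onto its column space. No relation between $\mu$ and $X$ is assumed. The objective is
$$
Q_\lambda(\beta)=\|y-X\beta\|^2+n\sum_{j=1}^dp_\lambda(|\beta_j|),\qquad\lambda\in\Lambda. \tag{1}
$$

Let $\hat\beta_\lambda$ be the output of some algorithm for (1). Unless stated otherwise, we require only that it be a Borel function of $(\lambda,X^Ty)$. Write $\hat\mu_\lambda=X\hat\beta_\lambda$, let $\alpha_\lambda$ be the support of $\hat\beta_\lambda$, and put $d_\lambda=|\alpha_\lambda|$. Define
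$$
L(\lambda)=n^{-1}\|\hat\mu_\lambda-\mu\|^2,\qquad L^*=\inf_{\lambda\in\Lambda}L(\lambda).
$$
Following Zhang, Li, and Tsai (2010), we call $\hat\lambda$ *asymptotically loss efficient* if $L(\hat\lambda)/L^*\to1$ in probability.

We use two conditions.

**(C1)** Each $p_\lambda$ is nondecreasing and concave on $[0,\infty)$ with $p_\lambda(0)=0$, and $\hat\beta_\lambda$ is a global minimizer of (1).

**(C2)** For a known positive integer $a$, one of the following holds.

- (i) $\Lambda$ has at most $(nd)^a$ points.
- (ii) Condition (C1) holds, $\Lambda=[0,\lambda_{\max}]$ with $\lambda_{\max}\le(nd)^a$, $p_0\equiv0$, and $\sup_{t\ge0}|p_\lambda(t)-p_{\lambda'}(t)|\le\sigma^2(nd)^a|\lambda-\lambda'|$ on $\Lambda$.

SCAD and MCP with fixed shape parameters, and the $L_0$ penalty $\lambda^2I(t>0)$, are Lipschitz in $\lambda$ with a constant proportional to $\lambda_{\max}$. They therefore fall under (ii) when $\lambda_{\max}$ and $1/\sigma$ are polynomially bounded. Case (i) covers any penalty and any algorithm on a grid.

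Throughout, $C$ denotes constants that depend only on $a$, and $K=(nd)^{4a+6}$. Ties are broken by universally measurable rules that use response vectors only through their projections by $H$.

*Definition 1 (Candidate list).* Given a response $x$, start from an empty list. Repeatedly add a fit with the smallest $d_\lambda$ among those on the path at distance greater than $\sigma$ from every listed fit. Stop when none remains or $K$ fits are listed. Denote the list by $\mathcal P(x)$, and call it *complete* if none remains.

If the list is complete, every $\lambda\in\Lambda$ has a listed $\lambda'$ with
$$
\|\hat\mu_{\lambda'}-\hat\mu_\lambda\|\le\sigma\quad\text{and}\quad d_{\lambda'}\le d_\lambda. \tag{2}
$$
Indeed, take the first listed fit within distance $\sigma$ of $\hat\mu_\lambda$. When it was chosen, $\hat\mu_\lambda$ was still eligible.

### 2.2 Generalized Information Criterion

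Apart from a term free of $\lambda$, $nL(\lambda)$ equals $\|y-\hat\mu_\lambda\|^2+2(y-\mu)^T(\hat\mu_\lambda-\mu)$. We replace $\mu$ in this expression by a vector $\bar\mu$, which needs to be accurate only along differences of listed fits. It is built in three steps.

**Step 1 (Pilot).** Draw $w\sim N(0,\sigma^2I_n)$ and put $y^+=y+w$ and $y^-=y-w$. These are independent $N(\mu,2\sigma^2I_n)$ vectors. Let
$$
\nu(\beta)=\min\{\|\beta\|_0\log(ed),\,q\},
$$
where $\|\beta\|_0$ counts nonzero entries. Let $\tilde\mu=X\tilde\beta$, where $\tilde\beta$ minimizes $\|y^+-X\beta\|^2+32\sigma^2\nu(\beta)$. This is an estimator of the type studied by Birgé and Massart (2001).

**Step 2 (Recursion).** The *levels* are $b=1,2,4,\ldots,b_{\max}$, where $b_{\max}$ is the first power of two not below $n$. At level $b$, put
$$
c=(1-1/b)^{1/2},\qquad\tau_b=\sigma(20\,b\log K)^{1/2}.
$$
Let $\mathcal U(x,m)$ be the set of unit vectors parallel to the difference of two distinct points of $\mathcal P(x)\cup\{m,\tilde\mu\}$. Goldenshluger (2009) also uses pairwise differences as test directions.

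Define randomized maps $m_j:\mathbb R^n\to\mathbb R^n$, starting from $m_0(z)=\tilde\mu$. To compute $m_{j+1}(z)$, draw a fresh $\xi\sim N(0,2\sigma^2I_n)$ and form
$$
z'=\tilde\mu+c(z-\tilde\mu)+\xi/\sqrt b,\qquad v=z-c\sqrt b\,\xi. \tag{3}
$$
Put $x=(y^++z')/2$ and compute $m=m_j(z')$ with independent randomization. Choose $u\in\mathcal U(x,m)$ to maximize $|u^T(v-m)|$, and set
$$
m_{j+1}(z)=m+uu^T(v-m)\,I\{|u^T(v-m)|>3\tau_b\}. \tag{4}
$$
No move is made if $\mathcal U(x,m)$ is empty, and maxima over empty sets are zero. Finally, draw $J$ uniformly from $\{0,\ldots,b-1\}$ and put $\bar\mu_b=m_J(y^-)$.

**Step 3 (Choice of level).** Let $|m|_y$ be the maximum of $|u^Tm|$ over unit vectors $u$ parallel to differences of distinct points of $\mathcal P(y)$. Following Lepski (1990), let $\hat b$ be the smallest level $b$ such that
$$
|\bar\mu_b-\bar\mu_{b'}|_y\le8\tau_{b'}\quad\text{for all levels }b'\ge b.
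$$
Put $\bar\mu=\bar\mu_{\hat b}$.

Our selector $\hat\lambda$ minimizes, over the fits in $\mathcal P(y)$,
$$
\mathrm{GIC}(\lambda)=\frac1n\Big\{\|y-\hat\mu_\lambda\|^2+2\sigma^2df_\lambda+\sigma^2\omega_n\frac{d_\lambda}{1+d_\lambda}\Big\}, \tag{5}
$$
where
$$
df_\lambda=(y-\bar\mu)^T(\hat\mu_\lambda-\bar\mu)/\sigma^2,\qquad\omega_n=\log^2(nd).
$$
The last term of (5) is needed only for consistency. Ding, Tarokh, and Yang (2018) used a penalty that flattens with model size to combine the strengths of AIC and BIC in autoregression.

The accuracy of (5) is governed by
$$
\Delta=|\bar\mu-\mu|_y\quad\text{and}\quad\rho=1+\min_\beta\{\|X\beta-H\mu\|^2/\sigma^2+\nu(\beta)\}. \tag{6}
$$
The number $\rho$ is nonrandom and at most $1+q$. The procedure does not use it.

**Proposition 1.** Let $L_0$ be the smallest loss in $\mathcal P(y)$. For $0<\theta\le1$ and $t>0$,
$$
P\{\Delta^2>\theta nL_0+\sigma^2t\}\le C\Big\{\frac{\sqrt\rho\,\log(nd)}{\theta t}+n^{-1/6}\Big\}.
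$$

Appendix A contains the proof. The pilot has squared error of order at most $\sigma^2\rho$, whereas the remainder here involves only $\sigma^2\sqrt\rho$. This square root is what makes efficiency possible.

*Remark 1.* The procedure evaluates the path fewer than $4n$ times. Step 1 requires a search over subsets, but it enters Proposition 1 only through a bound on $E\|\tilde\mu-H\mu\|$. Another pilot with a known risk bound could be substituted.

## 3. CONSISTENCY

Here we suppose that a true model exists.

**(C3)** We have $\mu=X\beta_0$, where the support $\alpha_0$ of $\beta_0$ has size bounded in $n$. With probability tending to one, some $\lambda\in\Lambda$ has $\alpha_\lambda=\alpha_0$ and $\hat\mu_\lambda$ equal to the least squares fit on $\alpha_0$. Moreover, $\|X\beta-\mu\|^2>2\sigma^2\omega_n$ whenever $\|\beta\|_0\le|\alpha_0|$ and the support of $\beta$ differs from $\alpha_0$.

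The second requirement is the usual oracle property of the path (see Fan and Li 2001; Zhang and Zhang 2012). The third holds for large $n$ if, for example, $d$ and $\beta_0$ are fixed and $X^TX/n$ has a positive definite limit.

**Theorem 1.** Under (C2) and (C3), the selector (5) satisfies $P(\alpha_{\hat\lambda}=\alpha_0)\to1$.

Appendix B contains the proof.

## 4. EFFICIENCY

We now drop (C3) and state the main result.

**Theorem 2.** Assume (C1) and (C2). For every $X$, every $\mu$, and all $\delta,\gamma\in(0,1)$, with probability at least $1-\gamma-Cn^{-1/6}$,
$$
L(\hat\lambda)\le(1+\delta)L^*+\frac{C\sigma^2\log^4(nd)}{\delta^7\gamma^2\,n}. \tag{7}
$$
In particular, $\hat\lambda$ is asymptotically loss efficient if $nL^*/\{\sigma^2\log^4(nd)\}\to\infty$ in probability.

The selector does not depend on $\delta$ or $\gamma$. If $\sigma$ is fixed and $d$ is polynomial in $n$, the theorem gives efficiency whenever $nL^*$ grows like a positive power of $n$.

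Algorithms used in practice often return local minimizers. The next result covers them on a grid.

**Theorem 3.** Assume (C2). For every $X$, every $\mu$, and all $\delta,\gamma\in(0,1)$, with probability at least $1-\gamma-Cn^{-1/6}$,
$$
L(\hat\lambda)\le(1+\delta)L^*+\frac{C\sigma^2\{\sqrt\rho\,\log(nd)+\log^2(nd)\}}{\delta^3\gamma\,n}. \tag{8}
$$
In case (i) of (C2), let $\lambda^*$ minimize $L$. Whatever the penalty and the algorithm, $\hat\lambda$ is asymptotically loss efficient if, in probability,
$$
\frac{nL^*/\sigma^2}{\log^2(nd)+\log(nd)\{d_{\lambda^*}\log(ed)\}^{1/2}}\to\infty. \tag{9}
$$

A least squares fit on $k$ fixed, linearly independent predictors has expected total loss at least $\sigma^2k$. Condition (9) asks only that the total loss of the best fit exceed $\sigma^2\sqrt{d_{\lambda^*}}$ by logarithmic factors.

*Remark 2.* Theorems 1 and 2 concern the same selector. This is compatible with Yang (2005), who showed that a consistent selector cannot retain the worst-case rate $1/n$. The remainder in (7) is larger than $1/n$.

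The variance may also be estimated.

**Corollary 1.** Assume (C1) and (C2) with $\sigma$ fixed, and suppose $\log(\tilde\sigma^2/\sigma^2)=O_P(q^{-1/2})$. Round $\log\tilde\sigma^2$ to the nearest multiple of $q^{-1/2}$. Run the procedure with the resulting variance and with $a+1$ in place of $a$. Then, for each fixed $\delta>0$,
$$
L(\hat\lambda)\le(1+\delta)L^*+O_P\{\log^4(nd)/n\},
$$
and the efficiency conclusion of Theorem 2 holds.

The residual mean square of the full model qualifies if $q\le n/2$ and $\|\mu-H\mu\|^2=O(n/\sqrt q)$. Theorem 3 is proved in Appendix B, and the other two results in Appendix C.

## 5. EXAMPLES

Both examples take $X=I_n$, $\sigma=1$, $\Lambda=[0,1]$, and $p_\lambda(t)=\lambda^2I(t>0)$. The estimator retains $y_i$ when $y_i^2>n\lambda^2$.

*Example 1 (Counting coefficients is not enough).* We recall why no deterministic $\kappa_n$ in the criterion $\|y-\hat\mu_\lambda\|^2+\kappa_nd_\lambda$ can give Theorem 2. That criterion retains $y_i$ when $y_i^2>\min(\kappa_n,n)$.

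Suppose $\lfloor\sqrt n\rfloor$ entries of $\mu$ equal $n$ and the rest vanish. Then $nL^*$ has order $\sqrt n$. Along any subsequence on which $\kappa_n$ is bounded, the selected total loss has order $n$. Efficiency therefore requires $\kappa_n\to\infty$.

Now suppose all entries of $\mu$ equal 2. If $\kappa_n\to\infty$, the selected loss tends to 4, while
$$
n^{-1}\sum_i\min(4,\epsilon_i^2)\le L^*\le L(0)\to1.
$$
Theorem 2 shows that (5) is efficient for both means.

*Example 2 (Moment conditions are not enough).* Let the $g_i$ be independent standard normal variables. Independently, let the $h_i$ be independent, each equal to $\pm A$ with probability $1/(2A^2)$ for each sign and zero otherwise. Both laws have mean zero, variance one, and all moments finite. Put $y=g+h$.

If $h$ is the mean and $g$ the error, the average loss from thresholding at $A/2$ has a limit that vanishes as $A\to\infty$. Fix $A$ so that $L^*\le0.1+o_P(1)$. If $g$ is the mean and $h$ the error, then $L^*\le L(0)=1+o_P(1)$.

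For any estimator, the losses $L_1$ and $L_2$ under these two readings satisfy
$$
\sqrt{L_1}+\sqrt{L_2}\ge\|g-h\|/\sqrt n\to\sqrt2>\sqrt{1.1}\,(1+\sqrt{0.1}).
$$
Hence no rule achieves $L\le1.1L^*+o_P(1)$ uniformly in the mean under both error laws. A theorem for all designs and means needs more information about the errors than their variance and moment bounds.

## 6. DISCUSSION

With Gaussian errors, neither discontinuity nor correlation among predictors prevents efficient tuning of the global minimizers covered by (C1) and (C2). It suffices that the total oracle loss dominate $\sigma^2\log^4(nd)$.

We do not claim that the exponent four is optimal. The constants were chosen to simplify the proofs, and we have not studied the procedure numerically. We also do not know whether the factor involving $d_{\lambda^*}$ in (9) can be removed for arbitrary algorithms. Generalized linear models and Cox models would require a replacement for the split (3).

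## APPENDIX A: PROOF OF PROPOSITION 1

By rescaling, take $\sigma=1$ except in the proof of Corollary 1. We may also take $\mu=H\mu$. The fits, $\bar\mu$, and $\hat\lambda$ depend on $y$ only through $Hy$. Replacing $\mu$ by $H\mu$ preserves the law of $Hy$, leaves $\Delta$ and $\rho$ unchanged, and lowers every loss by the same amount. Proposition 1, (7), and (8) for $H\mu$ therefore imply the same statements for $\mu$.

We need three lemmas. The first is standard.

**Lemma 1.** Let $\zeta\sim N(0,I_n)$. There is a random variable $Z\ge0$ with $Ee^{Z/4}\le3$ such that, for all $\beta$,
$$
|\zeta^T(X\beta-\mu)|\le\|X\beta-\mu\|\{8\nu(\beta)+Z\}^{1/2}. \tag{A.1}
$$
Furthermore, $E\|\tilde\mu-\mu\|^2\le64\rho$.

*Proof.* Let $\Pi_\alpha$ project onto the span of $\mu$ and the columns indexed by $\alpha$. Let $Z$ be the largest of $\|H\zeta\|^2-8q$ and the quantities $\|\Pi_\alpha\zeta\|^2-8|\alpha|\log(ed)$, including $\alpha=\emptyset$. Then $Z\ge0$ and (A.1) holds. Since $E\exp(\chi_k^2/4)=2^{k/2}$,
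$$
Ee^{Z/4}\le1+\sqrt2\{1+\sqrt2/(ed)^2\}^d\le3.
$$
In particular, $EZ\le5$.

Write $y^+=\mu+\sqrt2\zeta$. For any fixed $\beta$, the definition of $\tilde\beta$ gives
$$
\|\tilde\mu-\mu\|^2+32\nu(\tilde\beta)\le\|X\beta-\mu\|^2+32\nu(\beta)+2\sqrt2\,\zeta^T(\tilde\mu-\mu)-2\sqrt2\,\zeta^T(X\beta-\mu).
$$
By (A.1), the third term on the right is at most $\frac12\|\tilde\mu-\mu\|^2+32\nu(\tilde\beta)+4Z$. The last term has mean zero. Hence $E\|\tilde\mu-\mu\|^2\le2\|X\beta-\mu\|^2+64\nu(\beta)+40$. Minimize over $\beta$. ∎

For the next two lemmas, condition on $y^+$, fix a level $b$, and write $\tau=\tau_b$. Fix $\ell\ge\tau^2$, which may depend on $y^+$. Define
$$
D(x,m)=\max_{u\in\mathcal U(x,m)}|u^T(m-\mu)|,\qquad W(m)=\min\{\|m-\mu\|^2,12\ell\}.
$$
Let $B(x,m)$ be the indicator that $D(x,m)>4\tau$ and that some point of $\mathcal P(x)\cup\{\tilde\mu\}$ lies within $\sqrt\ell$ of $\mu$.

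**Lemma 2.** For any $x,m,v$, let $m^+$ be the right side of (4). Let $T$ be the largest norm of the projection of $v-\mu$ onto $\operatorname{span}(u,u')$, over $u,u'\in\mathcal U(x,m)$. Then
$$
W(m^+)\le W(m)-3\tau^2B(x,m)+4T^2I(T>\tau).
$$

*Proof.* Let $A$ be the maximum of $|u^T(v-m)|$ over $\mathcal U(x,m)$. If a move is made, expanding the square gives
$$
\|m^+-\mu\|^2\le\|m-\mu\|^2-A^2+2AT. \tag{A.2}
$$
Thus $W(m^+)\le W(m)+T^2$ in all cases, which proves the claim when $T>\tau$.

Suppose $T\le\tau$. A move requires $A>3\tau$, so by (A.2) it lowers $\|m-\mu\|^2$ by at least $3\tau^2$. This proves the claim when $B=0$.

If $B=1$, then $A\ge D-T>3\tau$, so a move is made. Choose $f\in\mathcal P(x)\cup\{\tilde\mu\}$ with $\|f-\mu\|\le\sqrt\ell$. The point $m^+$ is nearest to $v$ in the union of the lines $m+\mathbb Ru$, $u\in\mathcal U(x,m)$, and this union contains $f$. Also, $m^+-f$ lies in the span of two members of $\mathcal U(x,m)$. Therefore
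$$
\|m^+-\mu\|^2-\|f-\mu\|^2\le2(v-\mu)^T(m^+-f)\le2T(\|m^+-\mu\|+\|f-\mu\|).
$$
It follows that $\|m^+-\mu\|\le\sqrt\ell+2\tau\le3\sqrt\ell$. Consequently,
$$
W(m^+)\le\min\{\|m-\mu\|^2-3\tau^2,\,9\ell\}\le W(m)-3\tau^2.\qquad∎
$$

**Lemma 3.** With $r=1+\|\tilde\mu-\mu\|$,
$$
E\{B(y,\bar\mu_b)\mid y^+\}\le\frac{4\ell r}{b\tau^2}+\frac2K.
$$

*Proof.* All laws are conditional on $y^+$. Apply (3) to $z=y^-\sim N(\mu,2I_n)$. The vectors $z'$ and $v$ are jointly normal and uncorrelated, hence independent, with
$$
z'\sim N\{\mu+(1-c)(\tilde\mu-\mu),\,2I_n\},\qquad v\sim N(\mu,2bI_n).
$$
Since $1-c\le1/b$, the total variation distance between the laws of $z'$ and $y^-$ is at most $(r-1)/b$.

The subspaces defining $T$ are independent of $v$, have dimension at most two, and number at most $\binom{K+2}{2}^2\le K^4$. Thus $P(T^2>t)\le K^4e^{-t/(4b)}$. Since $\tau^2=20b\log K$,
$$
4E\{T^2I(T>\tau)\}\le4(\tau^2+4b)/K\le6\tau^2/K.
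$$

The function $W(m)-3\tau^2B(x,m)$ takes values in $[0,12\ell]$, because $B=1$ implies $\|m-\mu\|>4\tau$. Evaluate it at $x=(y^++z')/2$ and $m=m_j(z')$. Replacing $z'$ by $y^-$ turns $x$ into $y$ and changes the expectation by at most $12\ell(r-1)/b$.

Put $W_j=EW\{m_j(y^-)\}$ and $\pi_j=EB\{y,m_j(y^-)\}$. Lemma 2 now gives
$$
W_{j+1}\le W_j-3\tau^2\pi_j+12\ell(r-1)/b+6\tau^2/K.
$$
Sum over $j=0,\ldots,b-1$, use $W_0\le12\ell$ and $W_b\ge0$, and divide by $3b\tau^2$. ∎

### Proof of Proposition 1

Put $\theta'=\theta/288$ and $t'=t/(5760\log K)$. If $t'<1$, the claimed bound exceeds one for a suitable $C$. Assume $t'\ge1$.

Apply Lemma 3 at every level $b\ge t'$ with $\ell=\tau_b^2/\theta'$. The first terms of the bounds sum to at most $8r/(\theta't')$.

Apply it once more at $b_{\max}$ with $\ell=\max\{\|\tilde\mu-\mu\|^2,\tau_{b_{\max}}^2\}$. The distance requirement in $B$ then holds automatically. Both $b_{\max}$ and $\tau_{b_{\max}}^2$ are at least $n$, so the first term is at most $4\max(r^3/n^2,r/n)$. The minimum of this number and one is at most $4rn^{-2/3}$.

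By Lemma 1, $Er\le9\sqrt\rho\le9\sqrt{n+1}$. We have used Lemma 3 at most $\log_2n+3$ times. Hence all the corresponding indicators vanish outside an event whose probability obeys the bound in the proposition. We work on the complement of that event.

Let $b^*$ be the smallest level with $b\ge t'$ and $\tau_b^2\ge\theta'nL_0$, or $b_{\max}$ if there is none. For every level $b\ge b^*$,
$$
|\bar\mu_b-\mu|_y\le D(y,\bar\mu_b)\le4\tau_b.
$$
Step 3 therefore gives $\hat b\le b^*$ and $\Delta\le8\tau_{b^*}+4\tau_{b^*}$. By the definition of $b^*$,
$$
\tau_{b^*}^2\le\max(40t'\log K,\,2\theta'nL_0).
$$
Thus $\Delta^2\le\max(t,\theta nL_0)$. ∎

## APPENDIX B: PROOFS OF THEOREMS 1 AND 3

By enlarging $C$, we may assume $n\ge65$. Write
$$
P_\lambda(\beta)=\frac n2\sum_jp_\lambda(|\beta_j|),\qquad F_\lambda(\beta)=\tfrac12\|y-X\beta\|^2+P_\lambda(\beta),\qquad f_\beta=X\beta-\mu,
$$
and let $\phi$ be the standard normal density on $\mathbb R^n$. The next lemma is in the spirit of isolation lemmas in discrete optimization (Beier and Vöcking 2006).

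**Lemma 4.** Assume (C1). Fix $\lambda$ and $R\ge1$, and put $\eta=1/(16n^2R^2)$. Consider the vectors $f_\beta$ with $\|f_\beta\|\le R$ and $F_\lambda(\beta)\le\inf F_\lambda+\eta$. Let $N(\epsilon)$ be the largest number of them with pairwise distances greater than one. Then
$$
E\{N(\epsilon)I(\|\epsilon\|\le R)\}\le e^2.
$$

*Proof.* The function $\psi_0(x)=\sup_\beta\{x^Tf_\beta-\frac12\|f_\beta\|^2-P_\lambda(\beta)\}$ is finite and convex. Each vector $f$ under consideration satisfies
$$
\psi_0(x)\ge\psi_0(\epsilon)+f^T(x-\epsilon)-\eta\quad\text{for all }x. \tag{B.1}
$$
Put $t=1/(4R^2)$, and let $S(z)$ minimize $\frac12\|x-z\|^2+t\psi_0(x)$ over $x$. The proximal map $S$ is 1-Lipschitz, and $\{z-S(z)\}/t$ is a subgradient of $\psi_0$ at $S(z)$.

Take $x=S(\epsilon+tf)$. The subgradient inequality at $x$ reads
$$
\psi_0(\epsilon)\ge\psi_0(x)+f^T(\epsilon-x)+\|\epsilon-x\|^2/t.
$$
Adding (B.1) gives $\|x-\epsilon\|\le\sqrt{t\eta}=t/(2n)$. Thus $S$ maps the ball of radius $t/2$ about $\epsilon+tf$ into the ball of radius $(1+1/n)t/2$ about $\epsilon$.

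For separated vectors $f$, the former balls are disjoint. Their points lie within $1/(2R)$ of $\epsilon$, so $\phi\ge\phi(\epsilon)/e$ on them when $\|\epsilon\|\le R$. If $V$ is the volume of one such ball, then
$$
N(\epsilon)\phi(\epsilon)V\le e\int\phi(z)\,I\{\|S(z)-\epsilon\|\le(1+1/n)t/2\}\,dz.
$$
Integrate over $\|\epsilon\|\le R$. By Fubini's theorem, the right side integrates to at most $e(1+1/n)^nV\le e^2V$. ∎

**Lemma 5.** Under (C2), $\mathcal P(y)$ is complete with probability at least $1-C/n$. If (C1) also holds, there are nonrandom $\lambda_1,\ldots,\lambda_M\in\Lambda$, with $M\le K/n$, and a number $\eta\le1/2$ such that each $\lambda\in\Lambda$ has an index $i$ with
$$
F_{\lambda_i}(\hat\beta_\lambda)\le\inf F_{\lambda_i}+\eta. \tag{B.2}
$$

*Proof.* In case (i), the list is always complete, and we use all of $\Lambda$ with $\eta=0$.

In case (ii), put $R=2(nd)^{a+1/2}$ and $\eta=1/(16n^2R^2)$. Uniformly in $\beta$,
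$$
|P_\lambda-P_{\lambda'}|\le\tfrac12(nd)^{a+1}|\lambda-\lambda'|.
$$
A grid with spacing $\eta/(nd)^{a+1}$ therefore satisfies (B.2). Its size is at most $64(nd)^{4a+4}+1\le K/n$.

Comparison with a least squares solution gives $\|\hat\mu_\lambda-Hy\|^2\le2\sup_\beta P_\lambda(\beta)\le(nd)^{2a+1}$. On the event $\|\epsilon\|\le n$, every fit is thus within $R$ of $\mu$. On that event the length of the list is at most the sum of the numbers $N(\epsilon)$ of Lemma 4 over the grid. By Markov's inequality, the list reaches length $K$ with probability at most $1/n+e^2M/K\le C/n$. ∎

Both theorems use one further inequality. Put $s(\lambda)=\|\hat\mu_\lambda-\mu\|$ and $g(k)=k/(1+k)$. From (5),
$$
n\,\mathrm{GIC}(\lambda)=\|y-\bar\mu\|^2+\|\hat\mu_\lambda-\bar\mu\|^2+\omega_ng(d_\lambda).
$$
For a listed $\lambda$, replacing $\bar\mu$ by $\mu$ changes $\|\hat\mu_{\hat\lambda}-\bar\mu\|^2-\|\hat\mu_\lambda-\bar\mu\|^2$ by at most $2\Delta\{s(\hat\lambda)+s(\lambda)\}$. Since $\hat\lambda$ minimizes the criterion,
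$$
\{s(\hat\lambda)-\Delta\}^2+\omega_ng(d_{\hat\lambda})\le\{s(\lambda)+\Delta\}^2+\omega_ng(d_\lambda). \tag{B.3}
$$

### Proof of Theorem 1

By (C3), Lemma 5, and (2), with probability tending to one there is a listed $\lambda_0$ with $d_{\lambda_0}\le|\alpha_0|$ and $s(\lambda_0)=O_P(1)$. Also, $\rho\le1+|\alpha_0|\log(ed)$. Proposition 1 with $\theta=1$ gives
$$
\Delta^2=O_P\{\log^{3/2}(nd)\}=o_P(\omega_n).
$$

Take $\lambda=\lambda_0$ in (B.3). First, $g(d_{\hat\lambda})\le g(|\alpha_0|)+o_P(1)$. Since $|\alpha_0|$ is bounded, $d_{\hat\lambda}\le|\alpha_0|$ with probability tending to one. Second, $s^2(\hat\lambda)\le\{1+o_P(1)\}\omega_n$. The last requirement of (C3) then forces $\alpha_{\hat\lambda}=\alpha_0$ with probability tending to one. ∎

### Proof of Theorem 3

Use Proposition 1 with $\theta=\delta^2/64$ and $t=C\sqrt\rho\log(nd)/(\delta^2\gamma)$. Together with Lemma 5 and (2), it shows that, with probability at least $1-\gamma-Cn^{-1/6}$,
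$$
\Delta\le(\delta/8)\sqrt{nL_0}+\sqrt t,\qquad\sqrt{nL_0}\le\sqrt{nL^*}+1.
$$
By (B.3),
$$
s(\hat\lambda)\le\sqrt{nL_0}+2\Delta+\sqrt{\omega_n}\le(1+\delta/4)\sqrt{nL^*}+2+2\sqrt t+\sqrt{\omega_n}.
$$
Square this, using $(x+z)^2\le(1+\delta/4)x^2+(1+4/\delta)z^2$ and $(1+\delta/4)^3\le1+\delta$. The result is (8).

Finally, (6) gives $\rho\le1+nL^*+d_{\lambda^*}\log(ed)$ for every realization of $y$. Under (9), the remainder in (8) is therefore $o_P(L^*)$ for fixed $\delta$ and $\gamma$. Since both are arbitrary, efficiency follows. ∎

## APPENDIX C: PROOFS OF THEOREM 2 AND COROLLARY 1

We use two facts about a finite convex function $\Psi$ on $\mathbb R^n$. By Alexandrov's theorem, it has a second-order expansion at almost every point, with Hessian $\nabla^2\Psi$. For every nonnegative Borel function $h$,
$$
\int h\{\nabla\Psi(x)\}\det\nabla^2\Psi(x)\,dx\le\int h(z)\,dz \tag{C.1}
$$
(McCann 1997, sec. 4).

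**Lemma 6.** Under (C1) and (C2), with probability at least $1-2/n$,
$$
\rho\le C(1+nL^*)\log^2(nd).
$$

*Proof.* Fix a grid point $\lambda_i$ from Lemma 5, write $P=P_{\lambda_i}$, and define the finite convex function
$$
\psi(\epsilon)=\max_\beta\{\epsilon^Tf_\beta-\|f_\beta\|^2-P(\beta)\}.
$$
Its maximizers are the minimizers of $F_{\lambda_i}(\beta)+\frac12\|f_\beta\|^2$.

We first check that the maximum is attained. Within a closed orthant, $P$ is concave and nondecreasing in each $|\beta_j|$. On the polyhedron obtained by fixing $X\beta$ in that orthant, it is therefore minimized at a vertex. A vertex has linearly independent active columns. On each of the finitely many independent sets of columns, the maximand is upper semicontinuous and tends to $-\infty$ at infinity.

Next we bound the Hessian from below. Let $\epsilon$ be a point at which $\psi$ has a second-order expansion. Let $\beta$ be a maximizer with support $\alpha$, and put $f=f_\beta=\nabla\psi(\epsilon)$. By concavity, there is a vector $G$ such that $P(\beta+h)\le P(\beta)+G^Th$ for all small $h$ supported on $\alpha$. For such $h$ and any $z$,
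$$
\psi(\epsilon+z)\ge\psi(\epsilon)+z^Tf+\{(\epsilon-2f)^TXh-G^Th\}+z^TXh-\|Xh\|^2.
$$
Taking $z=0$ shows that the linear form in braces vanishes.

Let $H_\alpha$ project onto the span of the columns in $\alpha$. For small $z$, choose a small $h$ with $Xh=H_\alpha z/2$. Then
$$
\psi(\epsilon+z)\ge\psi(\epsilon)+z^Tf+\tfrac14\|H_\alpha z\|^2,
$$
so $\nabla^2\psi(\epsilon)\succeq H_\alpha/2$.

Let $k=k(\epsilon)$ be the smallest number of columns of $X$ whose span contains $\mu+f$. Since $k\le\operatorname{rank}H_\alpha$, we have $\det(I_n+2\nabla^2\psi)\ge2^k$. Apply (C.1) to $\Psi(x)=\frac12\|x\|^2+2\psi(x)$ and the density $\phi$. This gives
$$
E\{2^k\exp(-2\epsilon^Tf-2\|f\|^2)\}\le1.
$$

Use Markov's inequality here, and apply Lemma 1 with $\zeta=\epsilon$ to a sparsest representation of $\mu+f$. With probability at least $1-2/K$,
$$
k\log2\le2\|f\|\{8k\log(ed)+4\log(3K)\}^{1/2}+2\|f\|^2+\log K.
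$$
Since $2\|f\|\{8k\log(ed)\}^{1/2}\le k/4+32\|f\|^2\log(ed)$ and $\log2>1/4$, it follows that
$$
k\le C\{\|f\|^2\log(ed)+\log K\}.
$$
Substituting the sparsest representation into (6) yields
$$
\rho\le1+\|f\|^2+k\log(ed)\le C(1+\|f\|^2)\log^2(nd). \tag{C.2}
$$
With probability at least $1-2M/K\ge1-2/n$, this holds at every grid point.

Finally, take any $\lambda\in\Lambda$ and its index $i$ from (B.2). For the corresponding $f$,
$$
\inf F_{\lambda_i}+\tfrac12\|f\|^2\le F_{\lambda_i}(\hat\beta_\lambda)+\tfrac12nL(\lambda)\le\inf F_{\lambda_i}+\eta+\tfrac12nL(\lambda).
$$
Hence $\|f\|^2\le nL(\lambda)+1$. Insert this in (C.2) and take the infimum over $\lambda$. ∎

### Proof of Theorem 2

Apply (8) with $\delta/2$ in place of $\delta$. On the event of Lemma 6, $n$ times its remainder is at most
$$
\frac{C\sqrt{1+nL^*}\,\log^2(nd)}{\delta^3\gamma}\le\frac\delta2(1+nL^*)+\frac{C\log^4(nd)}{\delta^7\gamma^2}.
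$$
This proves (7). Efficiency follows by letting $n\to\infty$ and then $\delta,\gamma\to0$. ∎

### Proof of Corollary 1

Index the possible rounded variances as $\sigma_{n,k}^2$, $k\in\mathbb Z$, where $k=0$ corresponds to the rounded value of $\log\sigma^2$. The selected index is $O_P(1)$. By a union bound, it suffices to prove the claim for each fixed $k$ with the nonrandom variance $\sigma_{n,k}^2$.

We have $|\log(\sigma_{n,k}^2/\sigma^2)|\le(|k|+1)q^{-1/2}$. For large $n$, (C2) therefore holds with $\sigma_{n,k}$ and $a+1$. If the error variance were $\sigma_{n,k}^2$, Theorem 2 would show that
$$
n\{L(\hat\lambda)-(1+\delta)L^*\}_+/\log^4(nd)
$$
is bounded in probability.

This variable depends on the response only through $Hy$. With $x=\sigma^2/\sigma_{n,k}^2$, the Kullback–Leibler divergence of the true law of $Hy$ from its law under $\sigma_{n,k}^2$ is $q(x-1-\log x)/2$, which is bounded in $n$. The true law is thus contiguous to the other, and contiguity preserves boundedness in probability. ∎
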